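\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf\emph{Proof.} }}{\hfill$\Box$\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Algebraic Curves Beat Random Coding in Wyner--Ziv Compression with a Posterior Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sohail, Atif and Pradhan posed a Wyner--Ziv problem with a block constraint in place of a distortion measure: given the reconstruction and the side information, the source must follow a prescribed memoryless posterior channel, up to vanishing total variation. We show that the standard random-coding approach does not give the optimal rate, even after regularization. For every square prime power $q\ge49$ and every $m\ge2$ we give an explicit instance, with side information independent of the source, on which the $k$-letter extension of a random-coding bound containing their classical one equals $(m+1)\log q$ for all $k$. At blocklength $n$, the same rate is needed by every decoder that looks $o(\log n)$ symbols ahead in the side information. It is also needed by i.i.d.\ superposition codebooks and by uniformly random linear codebooks, whatever the decoder. Codes on algebraic curves achieve $(2+5m/(\sqrt q-1))\log q$ with lookahead $O(\log n)$, and no code goes below $2\log q$. These codes are therefore optimal to within a factor $1+o(1)$ when $m=o(\sqrt q)$. For $m=\sqrt q-1$, the regularized bound is exponentially larger than the optimal rate.
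\end{abstract}

\section{Introduction}
\label{sec:intro}

The basic theorems of lossy compression are proved with random codes. Shannon \cite{shannon} reached the rate-distortion function with independently drawn codewords. Wyner and Ziv \cite{wz} added random binning to handle side information at the decoder. In their problem the decoder need not see far ahead: as its lookahead in the side information grows, the optimal rate converges to the Wyner--Ziv rate \cite{weg}.

Atif, Sohail and Pradhan \cite{asp} introduced \emph{rate-channel theory}, where the loss is described by a posterior channel from the reconstruction to the source, and the error is measured on the whole block. Without side information, random codes are again optimal. They give single-letter formulas in the classical, quantum-classical and fully quantum settings. The same authors \cite{sap} then added classical side information (the C-CSI problem) and quantum side information (the QC-QSI problem). They proved inner bounds by random coding and left the optimal rates undetermined.

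There is a standard route from such an inner bound to a characterization. One first adds a hidden layer of codewords, as in channel simulation \cite{cuff,yga}. One then applies the bound to blocks of $k$ letters and lets $k$ grow. Even when a single-letter bound is loose, this regularization is usually tight, because a short code with small error can be repaired with a few extra bits.

We show that this route fails for the C-CSI problem, and we construct codes that do much better. Our instances are indexed by a square prime power $q\ge49$ and an integer $m\ge2$. The side information is independent of the source and enters only through the posterior channel. On these instances the $k$-letter bound is $(m+1)\log q$ for every $k$. No encoder improves on this rate if the decoder has lookahead $o(\log n)$ (Theorem~\ref{thm:local}). No decoder improves on it if the codebook is drawn from an i.i.d.\ superposition ensemble or is a uniformly random linear code (Theorem~\ref{thm:random}). Nevertheless the optimal rate lies between $2\log q$ and $(2+5m/(\sqrt q-1))\log q$, and lookahead $O(\log n)$ suffices for the upper bound (Theorem~\ref{thm:curves}).

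Structured codes have been known to beat unstructured ones since the work of K\"orner and Marton \cite{km}; see also \cite{ng,pp,tw}. In those examples the codebooks of several users must be aligned, and closure under addition provides the gain. Here there is one encoder and one decoder, and the gain comes from \emph{multiplication}. The decoder multiplies part of the message, coordinate by coordinate, with a codeword that it selects after seeing the side information. The product must still lie in a code of low rate.

As for the tools, we use the curves of Garcia and Stichtenoth \cite{gs}. The multiplication property of algebraic-geometry codes, together with the independence of their coordinates, underlies the secret sharing schemes of Chen and Cramer \cite{cc}, and we borrow this combination. Such codes are also known to beat the Gilbert--Varshamov bound on minimum distance \cite{tvz}. Our converses rest on a character-sum estimate. We combine it with a Hellinger product argument in the manner of Kakutani \cite{kakutani} and with list-size bounds for random codes.

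\section{Main Results}
\label{sec:main}

\textbf{Notations.} Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $t^+=\max\{t,0\}$. The distance $\|\cdot\|_{\TV}$ is half the $\ell_1$ distance. We write $\F$ for the field with $q$ elements, $a\cdot w$ for the standard bilinear form on $\F^m$, and $A^\perp$ for the annihilator of a subspace $A$. In statements about $n\to\infty$, the parameters $q$ and $m$ are fixed.

\subsection{The C-CSI Problem and the Regularized Random-Coding Bound}

\begin{definition}[C-CSI Setup and Protocol \cite{sap}]
A setup consists of a distribution $P_{XZ}$ and a posterior channel $W(x|y,z)$, on finite alphabets. In an $(n,\Theta)$ protocol, $(X^n,Z^n)\sim P_{XZ}^n$, a randomized encoder maps $X^n$ to $M\in[\Theta]$, and a randomized decoder maps $(M,Z^n)$ to $Y^n$. There is no common randomness. If $P$ is the induced law, the error is
\[
\Xi=\|P_{X^nY^nZ^n}-Q\|_{\TV},\qquad Q:=P_{Y^nZ^n}W^n .
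\]
The decoder has \emph{lookahead} $\kappa$ if each $Y_i$ is a function of $M$, the decoder's private randomness, and the symbols $Z_j$ with $j\le i+\kappa$.
\end{definition}

\begin{definition}[Achievability]
A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, some protocol has $\frac1n\log\Theta\le R+\epsilon$ and $\Xi\le\epsilon$. The infimum of the achievable rates is $R^*$.
\end{definition}

We call a law of $(X^k,Y^k,Z^k)$ \emph{ideal} if the conditional law of $X^k$ given $(Y^k,Z^k)$ is $W^k$. If the law induced by a protocol is within $\epsilon$ of some ideal law, then $\Xi\le2\epsilon$.

\begin{definition}[$k$-Letter Bound]
Let
\begin{equation}\label{eq:Rk}
R_k:=\frac1k\inf\big\{I(X^k;V|Z^k)+I(X^kY^k;U|VZ^k)\big\},\qquad R_\infty:=\inf_kR_k .
\end{equation}
The first infimum is over finite-valued $V,U$ and laws $P_{XZ}^kP_{VU|X^k}P_{Y^k|VUZ^k}$ with $P_{X^k|VY^kZ^k}=W^k$.
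\end{definition}

Take $k=1$. With $U$ constant, \eqref{eq:Rk} is the C-CSI inner bound of \cite{sap}. With $V$ constant, it is the rate of one-way channel simulation without common randomness \cite{yga}, minimized over the channels with posterior $W$.

\begin{proposition}\label{prop:inner}
Every setup satisfies $R^*\le R_\infty$. If $X$ and $Z$ are independent and $R_1$ is finite, then $R_1$ is achievable with lookahead zero.
\end{proposition}
\begin{proof}
This is a routine use of random binning. See Appendix~\ref{app:inner}.
\end{proof}

\subsection{Failure of Regularization}

From now on, $q\ge49$ is the square of a prime power and $m\ge2$ is an integer.

\begin{definition}[Pencil Setup]
The source $X=(a,b,c)$ is uniform on $(\F^m\setminus\{0\})\times\F\times\F$. The side information $Z$ is uniform on $\F$ and independent of $X$. A reconstruction letter is a pair $y=(s,w)\in(\F\setminus\{0\})\times\F^m$, and its \emph{slope} is $\lambda=z+s$. A triple $(x,y,z)$ is \emph{compatible} if
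\begin{equation}\label{eq:pencil}
a\cdot w=b+\lambda c .
\end{equation}
The posterior $W(\cdot|y,z)$ is uniform on the $D:=q(q^m-1)$ compatible source letters.
\end{definition}

A source letter is thus a pencil of linear equations, indexed by the slope. The decoder may choose any slope except $Z$, and must solve the corresponding equation. Its output block must be almost independent of $(a^n,c^n)$.

\begin{theorem}[Codes on Curves]\label{thm:curves}
In the pencil setup,
\[
2\log q\ \le\ R^*\ \le\ \Big(2+\frac{5m}{\sqrt q-1}\Big)\log q .
\]
The upper bound is achieved by protocols with $\Xi\le1/n$ and lookahead $O(\log n)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:curves}.
\end{proof}

\begin{theorem}[Regularization and Lookahead]\label{thm:local}
In the pencil setup:
\begin{itemize}
\item[(i)] $R_k=(m+1)\log q$ for every $k\ge1$.
\item[(ii)] Every sequence of protocols with $\Xi\to0$ and lookahead $o(\log n)$ has $\liminf\frac1n\log\Theta\ge(m+1)\log q$. This rate is achievable with lookahead zero.
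\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{sec:local}.
\end{proof}

\begin{corollary}
In the pencil setup with $m=2$ and $q=169$, we have $R^*<R_\infty$. With $m=\sqrt q-1$, we have $R^*\le7\log q$ and $R_\infty=\sqrt q\log q$, so that $R_\infty\ge2^{R^*/14}$.
\end{corollary}

A protocol with $\Xi=0$ is feasible in \eqref{eq:Rk} with $k=n$, $U=M$ and $V$ constant. By Theorem~\ref{thm:local} it has $H(M)\ge n(m+1)\log q$. The same exponential gap therefore separates zero error from vanishing error, even when zero-error codes may have variable length. These results do not give a formula for $R^*$ in general, and they do not exclude multi-letter expressions of a different form.

\begin{remark}
The pencil setup is also an instance of the QC-QSI problem of \cite{sap}. Let the shared state $\rho^{AB}$ be maximally mixed, with bases indexed by $x$ and $z$. Give the output $(y,z)$ the posterior state $\sum_xW(x|y,z)\,|x,z\rangle\langle x,z|^R\otimes|z\rangle\langle z|^B$, where $R$ is the reference. Measuring $A^n$ and $B^n$ in these bases turns a classical protocol into a quantum one. Measuring $R^n$ turns a quantum protocol into a classical one. Both steps preserve the rate and vanishing error, so the optimal QC-QSI rate is $R^*$.
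\end{remark}

\subsection{Random Codebooks with Arbitrary Decoders}

A decoder for a random codebook could use all of $Z^n$, and Theorem~\ref{thm:local} would not apply to it. To treat such decoders, we first identify the codebook of an arbitrary protocol.

\begin{definition}[Box]
For $f,g\in\F^m$ and a nonzero subspace $A\subseteq\F^m$, the box $\calB(f,g,A)$ is the set of triples $(x,y,z)$ that satisfy
\[
\underbrace{a\in A,\quad b=a\cdot g,\quad c=a\cdot f}_{\text{source condition}}\qquad\text{and}\qquad\underbrace{w-g-\lambda f\in A^\perp}_{\text{output condition}} .
\]
\end{definition}

\begin{lemma}\label{lem:box}
Let $(X,Y,Z)$ take values in the alphabets of the pencil setup, with $Z$ uniform and $X$ independent of $(Y,Z)$. If the triple is incompatible with probability $\theta$, then it lies outside some box with probability at most $2q^{m+3}\sqrt\theta$.
\end{lemma}
\begin{proof}
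See Appendix~\ref{app:box}.
\end{proof}

A \emph{codebook} assigns boxes $\calB_1(\mu),\dots,\calB_n(\mu)$ to each message $\mu$. In any protocol, Lemma~\ref{lem:box} applies to letter $i$ given $M=\mu$, and the average of $\theta$ over $\mu$ is at most $\Xi$. By Jensen's inequality, every protocol has a codebook with
\begin{equation}\label{eq:miss}
P\big((X_i,Y_i,Z_i)\notin\calB_i(M)\big)\le2q^{m+3}\sqrt\Xi\qquad\text{for all }i\in[n].
\end{equation}
We say that a protocol \emph{$\epsilon$-fits} a codebook if $\Xi\le\epsilon$ and the left side of \eqref{eq:miss}, averaged over $i$, is at most $\epsilon$.

\begin{definition}[Random Codebooks]
A \emph{superposition ensemble} is specified by integers $k,L$, a law of a finite-valued tuple $U=(U_1,\dots,U_L)$, a map from values of $U$ to $k$-tuples of boxes, and numbers $\rho_1,\dots,\rho_L\ge0$. For $n=kJ$, form a tree in which each node of depth $l-1$ has $\lfloor2^{J\rho_l}\rfloor$ children. Each child independently receives a sequence of length $J$, drawn memorylessly from $P_{U_l|U_1\cdots U_{l-1}}$ given the sequences of its ancestors. The messages are the leaves, and the map gives each leaf its $n$ boxes. The rate is $\frac1k\sum_l\rho_l$.

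In the \emph{linear ensemble} of rate $\rho\log q$, the messages are the vectors $\mu\in\F^{\lfloor\rho n\rfloor}$. A uniformly random linear map sends $\mu$ to $(f_i,g_i)_{i\le n}$, and $\calB_i(\mu)=\calB(f_i,g_i,\F^m)$.
\end{definition}

\begin{theorem}[Random Codebooks]\label{thm:random}
In the pencil setup, fix a superposition or linear ensemble of rate less than $(m+1)\log q$. There is an $\epsilon>0$ such that, with probability tending to one as $n\to\infty$, no protocol $\epsilon$-fits the random codebook.
\end{theorem}
\begin{proof}
See Section~\ref{sec:random}.
\end{proof}

\section{Proof of Theorem \ref{thm:curves}}
\label{sec:curves}

The encoder will send vectors $f_i,g_i$ with $a_i\cdot f_i=c_i$ and $a_i\cdot g_i=b_i$. Then $w_i=g_i+\lambda_if_i$ solves \eqref{eq:pencil} for any slope $\lambda_i$. The difficulty is that in a generic code of low rate the outputs determine $f$, which violates the posterior constraint. We arrange for the product $\lambda f$ to lie in the code from which $g$ is drawn. Then $g$ masks it perfectly.

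\medskip
\noindent\textbf{Codebook Construction}:
We use two published facts. First, for each $j\ge1$ there is a smooth, projective, absolutely irreducible curve over $\F$ with genus $\gamma\le q^{j/2}$ and more than $N:=(\sqrt q-1)q^{j/2}$ rational points \cite{gs}. Fix distinct rational points $p_1,\dots,p_N,p_\infty$. Let $\calL_d$ be the space of rational functions with a pole of order at most $d$ at $p_\infty$ and no other pole.

Second, the Riemann--Roch theorem \cite[Ch.~1]{stichtenoth} states that the space of a divisor of degree $d\ge2\gamma-1$ has dimension $d-\gamma+1$. Hence, for $d=t+2\gamma-1$, functions in $\calL_d$ can take any prescribed values at any $t$ of the points $p_i$. Pole orders add, so the product of functions in $\calL_d$ and $\calL_{d'}$ lies in $\calL_{d+d'}$.

Take $j$ large. Let $t_0$ be the least odd integer that is at least $6N/q$, and put
\[
t_1=\Big\lceil\Big(1+\frac1q\Big)\frac Nm\Big\rceil,\qquad d_0=t_0+2\gamma-1,\qquad d_1=t_1+2\gamma-1 .
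\]
Then $t_0,t_1\le N$. For a block of $N$ letters, the message is a pair $(f,g)\in\calL_{d_1}^m\times\calL_{d_0+d_1}^m$. This space has dimension $m(2t_1+t_0+4\gamma-1)$. The rate, in units of $\log q$, is therefore at most
\begin{equation}\label{eq:rate}
2+\frac{2+6m}{q}+\frac{4m}{\sqrt q-1}+\frac{3m}N\ \le\ 2+\frac{5m}{\sqrt q-1}+\frac{3m}N ,
\end{equation}
where we used $2+6m\le7m$ and $7/q\le1/(\sqrt q-1)$.

Call $a^N$ \emph{regular} if $f\mapsto(a_i\cdot f(p_i))_{i\le N}$ maps $\calL_{d_1}^m$ onto $\F^N$.

\begin{proposition}\label{prop:regular}
The sequence $a^N$ is regular with probability at least $1-e^{-N/q}$.
\end{proposition}

\begin{proposition}\label{prop:slope}
For every $z^N\in\F^N$ there is a function $\lambda\in\calL_{d_0}$ with $\lambda(p_i)\ne z_i$ for all $i\in[N]$.
\end{proposition}
\begin{proof}
Both propositions are proved in Appendix~\ref{app:curves}.
\end{proof}

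\noindent\textbf{Encoder Description}:
If $a^N$ is regular, the encoder sends a uniformly random solution $(f,g)$ of
\[
a_i\cdot f(p_i)=c_i,\qquad a_i\cdot g(p_i)=b_i\qquad(i\in[N]).
\]
Solutions exist because $\calL_{d_1}\subseteq\calL_{d_0+d_1}$. If $a^N$ is not regular, it sends a uniformly random message.

\medskip
\noindent\textbf{Decoder Description}:
The decoder selects a function $\lambda$ as in Proposition~\ref{prop:slope}, by a fixed rule that depends only on $z^N$. It computes $h=g+\lambda f$ and outputs $y_i=(\lambda(p_i)-z_i,\,h(p_i))$.

\medskip
\noindent\textbf{Error Analysis}:
Given a regular $a^N$, the message is uniform in a uniformly chosen fiber of a surjective linear map. So for every $a^N$ the message is uniform, and it is independent of $(a^N,Z^N)$.

Fix $z^N$, and with it $\lambda$. Since $\lambda f\in\calL_{d_0+d_1}^m$, the map $(f,g)\mapsto(f,h)$ is a bijection of the message space. Hence $a^N$, $f$ and $h$ are independent and uniform. Now condition on $h$ and on a regular $a^N$. The vector $c^N$ is then uniform on $\F^N$, and
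\[
b_i=a_i\cdot h(p_i)-\lambda(p_i)c_i .
\]
Thus the law of $X^N$ given $(h,z^N)$ agrees with $W^N(\cdot|y^N,z^N)$ on the event that $a^N$ is regular. By Proposition~\ref{prop:regular}, the error of the block is at most $e^{-N/q}$.

For a large blocklength $n$, take the least $j$ with $N\ge2q\ln n$. Then $N=O(\log n)$. Run the scheme independently on $\lfloor n/N\rfloor$ blocks. Send the remaining letters uncoded, which costs $O(\log n)$ bits. For each of them the decoder takes $s=1$ and a uniform solution $w$ of \eqref{eq:pencil}, and the posterior is exactly $W$. The total error is at most $ne^{-N/q}\le1/n$, and the lookahead is less than $N$. Together with \eqref{eq:rate}, this proves the upper bound.

\medskip
\noindent\textbf{Lower Bound}:
Suppose $\Xi\to0$. By \eqref{eq:miss}, the pair $(b_i,c_i)$ is a function of $(M,a_i)$ except with probability $o(1)$, uniformly in $i$. The source letters are independent, so Fano's inequality gives
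\[
\log\Theta\ge I(M;X^n)\ge\sum_{i=1}^nI(M;b_ic_i|a_i)\ge n\,(2\log q-o(1)).
\]
This proves Theorem~\ref{thm:curves}.

\section{Proof of Theorem \ref{thm:local}}
\label{sec:local}

\noindent\textbf{Step 1: Bounding the probability of a product of boxes.}
Each slope is forbidden by some value of $Z$. If $Z$ is independent of $X$, this forces the outputs to be spread evenly over $\F^m$.

\begin{lemma}\label{lem:fourier}
Let $P'$ and $Q'$ be laws on $K$ letters with $\|P'-Q'\|_{\TV}\le\eta$. Suppose that $Q'$ is ideal, and that under $P'$ the sequence $Z^K$ is uniform and independent of $X^K$. Then, for every $S\subseteq[K]$ and all boxes $\calB_i$,
\[
Q'\big((X_i,Y_i,Z_i)\in\calB_i\text{ for all }i\in S\big)\le q^{-(m+1)|S|}\big(1+4q^{(2m+1)K+1}\eta\big).
\]
\end{lemma}
\begin{proof}
Let $\chi$ be a nontrivial additive character of $\F$. Fix a nonempty set $T\subseteq[K]$. For $i\in T$, fix a nonzero $\alpha_i\in\F^m$ and a slope $\nu_i\in\F$. Put
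\[
\Phi(x^K)=\prod_{i\in T}\ind\{a_i=\alpha_i\}\,\chi(b_i+\nu_ic_i).
\]
Under $W(\cdot|y,z)$, the pair $(a,c)$ is uniform and $b=a\cdot w-\lambda c$. Averaging over $(a,c)$ gives
\begin{equation}\label{eq:cond}
\E_{Q'}[\Phi\,|\,Y^K,Z^K]=(q^m-1)^{-|T|}\prod_{i\in T}\ind\{\lambda_i=\nu_i\}\,\chi(\alpha_i\cdot w_i).
\end{equation}
Pick $j\in T$. Since $\lambda_j\ne Z_j$ always, \eqref{eq:cond} shows that $\E_{Q'}[\Phi\ind\{Z_j=\nu_j\}]=0$. By independence, $\E_{P'}[\Phi\ind\{Z_j=\nu_j\}]=\E_{P'}[\Phi]/q$. Hence $|\E_{P'}\Phi|\le2q\eta$, and so $|\E_{Q'}\Phi|\le4q\eta$. Using \eqref{eq:cond} again,
\begin{equation}\label{eq:coef}
\Big|\E_{Q'}\prod_{i\in T}\ind\{\lambda_i=\nu_i\}\,\chi(\alpha_i\cdot w_i)\Big|\le4q^{mK+1}\eta .
\end{equation}

Write $\calB_i=\calB(f_i,g_i,A_i)$, $r_i=\dim A_i$ and $r=\sum_{i\in S}r_i\le mK$. The indicator that all the output conditions hold equals
\[
q^{-r}\sum_{(\alpha_i)\in\prod_{i\in S}A_i}\ \prod_{i\in S}\chi\big(\alpha_i\cdot(w_i-g_i-\lambda_if_i)\big).
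\]
The term in which every $\alpha_i$ is zero contributes $q^{-r}$. Split any other term according to the slopes on $T=\{i:\alpha_i\ne0\}$. This gives at most $q^K$ pieces, and \eqref{eq:coef} bounds each. So the output conditions hold with probability at most $q^{-r}+4q^{(m+1)K+1}\eta$.

Given $(Y^K,Z^K)$, the source conditions hold with probability at most $\prod_{i\in S}(q^{r_i}-1)/D\le q^{r-(m+1)|S|}$. Multiplying the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:info}
Suppose that $Z^k$ is uniform and independent of $(V,X^k)$, and that $P_{X^k|VY^kZ^k}=W^k$. Suppose also that each $(X_i,Y_i,Z_i)$ lies almost surely in a box determined by $(U,V)$. Then $I(U;X^kY^kZ^k|V)\ge k(m+1)\log q$.
\end{lemma}
\begin{proof}
Let $Q_v$ be the law of the $k$ letters given $V=v$. Apply Lemma~\ref{lem:fourier} with $P'=Q'=Q_v$ and $\eta=0$. It shows that the law given $(U,V)=(u,v)$ is supported on a set of $Q_v$-probability at most $q^{-(m+1)k}$. Its divergence from $Q_v$ is therefore at least $k(m+1)\log q$. Now average over $(u,v)$.
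\end{proof}

\noindent\textbf{Step 2: Evaluating the $k$-letter bound.}
Consider any feasible law in \eqref{eq:Rk}. The sequence $Z^k$ is independent of $(V,U,X^k)$. Given $(V,U)$, the source $X^k$ is independent of $(Y^k,Z^k)$. Lemma~\ref{lem:box} with $\theta=0$ supplies the boxes required in Lemma~\ref{lem:info}, so
\[
I(X^kY^k;U|VZ^k)=I(U;X^kY^kZ^k|V)\ge k(m+1)\log q .
\]

For the reverse inequality, let $k=1$ and let $V$ be constant. Let $U=(f,g)$ be uniform on $\F^m\times\F^m$, and let $a$ be an independent uniform nonzero vector. Put
\[
X=(a,\,a\cdot g,\,a\cdot f),\qquad Y=(1,\,g+(Z+1)f).
\]
Then $X$ is uniform. Given $(Y,Z)$, the pair $(a,f)$ is still uniform, so the posterior is $W$. The cost is $I(Y;U|Z)+I(X;U|YZ)=m\log q+\log q$. Product laws give $R_k\le R_1$, which proves (i). The last sentence of (ii) follows from Proposition~\ref{prop:inner}.

\medskip
\noindent\textbf{Step 3: Localizing the block error.}
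Consider protocols with $\Xi\to0$ and lookahead $\kappa=o(\log n)$. Put $K=\lceil\sqrt{(\kappa+1)\log n}\,\rceil$, so that $K\to\infty$, $\kappa=o(K)$ and $K=o(\log n)$. Select $J=\lfloor n/(K+\kappa)\rfloor$ blocks of $K$ consecutive letters, separated by gaps of $\kappa$ letters. Let $\Gamma_j$ collect the triples $(X_i,Y_i,Z_i)$ of block $j$. A value of $(\Gamma_1,\dots,\Gamma_J)$ is called a \emph{path}.

Let $P_j$ and $Q_j$ be the conditional laws of $\Gamma_j$ given $\Gamma_1,\dots,\Gamma_{j-1}$, under $P$ and $Q$ respectively. The law $Q_j$ is ideal. Because of the gaps, the earlier blocks do not depend on the side information of block $j$. Under $P_j$, that side information is therefore uniform and independent of the source letters of the block.

Call step $j$ of a path \emph{good} if $P_j$ and $Q_j$ are both defined and $\|P_j-Q_j\|_{\TV}\le n^{-1/4}$. This depends only on the first $j-1$ blocks. Let $\mathcal D$ be the set of paths with more than $n^{3/4}$ steps that are not good. The Bhattacharyya coefficient $\beta_j=\sum\sqrt{P_jQ_j}$ satisfies
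\[
\beta_j\le\sqrt{1-\|P_j-Q_j\|_{\TV}^2}\le\exp\big(-\tfrac12\|P_j-Q_j\|_{\TV}^2\big).
\]
Summing over the paths in $\mathcal D$ that have positive probability under both laws, we get
\[
\sum\min\{P,Q\}\le\sum\sqrt{PQ}=\sum\Big(\prod_j\beta_j\Big)\prod_j\frac{\sqrt{P_jQ_j}}{\beta_j}\le e^{-n^{1/4}/2}.
\]
The last step holds because each $\sqrt{P_jQ_j}/\beta_j$ is a conditional probability distribution. Hence $P(\mathcal D)\le\Xi+e^{-n^{1/4}/2}\to0$.

\medskip
\noindent\textbf{Step 4: Counting messages.}
Take a codebook satisfying \eqref{eq:miss}. By Markov's inequality there is a sequence $\delta\to0$ such that, with $P$-probability tending to one, at most $\delta n$ letters miss the boxes of $M$. Let $\mathcal E$ be the set of paths outside $\mathcal D$ in which at most $\delta n$ letters miss the boxes of \emph{some} message. Then $P(\mathcal E)\to1$, and so $Q(\mathcal E)\to1$.

Fix a message, a set of at most $\delta n$ exceptional letters, and a set of at most $n^{3/4}$ exceptional steps. Consider the event that every other step is good and has all its non-exceptional letters in the boxes of that message. For large $n$ we have $4q^{(2m+1)K+1}n^{-1/4}\le1$, since $K=o(\log n)$. Applying Lemma~\ref{lem:fourier} one step at a time bounds the $Q$-probability of the event by
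\[
2^Jq^{-(m+1)(JK-\delta n-Kn^{3/4})}=2^{o(n)}q^{-(m+1)n}.
\]
There are $2^{o(n)}$ choices of the two exceptional sets. Therefore $Q(\mathcal E)\le\Theta\,2^{o(n)}q^{-(m+1)n}$, which proves (ii).

\section{Proof of Theorem \ref{thm:random}}
\label{sec:random}

For each ensemble we find a property that the codebook has with probability tending to one. If the theorem were false, there would be codebooks with this property, of lengths $n\to\infty$, and protocols that $\epsilon_n$-fit them with $\epsilon_n\to0$. We derive a contradiction from such a sequence. As before, there is then a sequence $\delta\to0$ such that at most $\delta n$ letters miss their boxes, with $P$-probability tending to one.

\medskip
\noindent\textbf{Step 1: List sizes in a superposition codebook.}
Write $O=(Y^k,Z^k)$ and $U_{\le l}=(U_1,\dots,U_l)$. For a sequence $o^J$ and a joint type $\tau$ of $(U,O)$, put
\[
\varphi_\tau(l)=\rho_1+\dots+\rho_l-I_\tau(U_{\le l};O),\qquad\varphi_\tau(0)=0 .
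\]
Let $N_l$ count the nodes of depth $l$ whose sequences, together with those of their ancestors, have joint type $\tau_{U_{\le l}O}$ with $o^J$. Only children of counted nodes can be counted. By the method of types, each such child is counted with probability at most $2^{-JI_\tau(U_l;O|U_{\le l-1})}$, independently of the others.

A sum of independent indicators is at least $t$ with probability at most $2^{-t}$, whenever $t$ is at least six times its mean. There are $2^{O(J)}$ pairs $(o^J,\tau)$. By induction on $l$ and a union bound, with probability tending to one,
\begin{equation}\label{eq:list}
N_l\le6^lJ^2\,2^{J(\varphi_\tau(l)-\min_{l'\le l}\varphi_\tau(l'))}\qquad\text{for all }o^J,\ \tau\text{ and }l .
\end{equation}

\medskip
\noindent\textbf{Step 2: Extracting a $k$-letter law.}
Assume \eqref{eq:list}. Let $\tau$ now be the joint type of $(U,X^k,O)$ produced by the protocol, where $U$ is read from the leaf $M$. Let $l_0$ be the least minimizer of $\varphi_\tau$ on $\{0,\dots,L\}$, and put $V=U_{\le l_0}$. We claim that the following statements hold up to $o(1)$, with $P$-probability tending to one.
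\begin{itemize}
\item[(a)] Under $\tau$, the sequence $Z^k$ is uniform and independent of $(U,X^k)$, and the letters lie in the boxes of $U$.
\item[(b)] $\tau_{VX^kO}=\tau_{VO}W^k$.
\item[(c)] $\varphi_\tau(L)-\varphi_\tau(l_0)+H_\tau(X^k|UO)\ge k\log D$.
\end{itemize}
Statement (a) follows from the bound on misses and the law of large numbers, since $Z^n$ is independent of $(M,X^n)$.

For (b), inequality \eqref{eq:list} puts the ancestor of $M$ at depth $l_0$ in a list that depends only on $o^J$ and has size polynomial in $J$. Under $Q$, the source is the output of $W^n$ given $o^J$. By Hoeffding's inequality, with $Q$-probability tending to one, (b) holds within $J^{-1/4}$ for every node of the list. This event involves only $(X^n,Y^n,Z^n)$, so its $P$-probability also tends to one.

For (c), fix $o^J$ and a type that violates (c) by more than $J^{-1/4}$. At most $N_L2^{JH_\tau(X^k|UO)}$ source sequences form this type with $o^J$ and some leaf. Each has conditional $Q$-probability at most $D^{-kJ}$. By \eqref{eq:list}, all such sequences, over all such types, have total probability $2^{-J^{3/4}+O(\log J)}$. Again the conclusion transfers to $P$.

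Choose types that satisfy (a)--(c) up to $o(1)$, and pass to a convergent subsequence on which $l_0$ is constant. The limit satisfies (a)--(c) exactly. By (b), $H(X^k|VO)=k\log D$. So (c) and Lemma~\ref{lem:info} give
\[
\sum_{l>l_0}\rho_l\ \ge\ I(U;O|V)+I(U;X^k|VO)\ =\ I(U;X^kY^kZ^k|V)\ \ge\ k(m+1)\log q .
\]
This contradicts the assumption on the rate.

\medskip
\noindent\textbf{Step 3: The linear ensemble.}
Let $d=\lfloor\rho n\rfloor$, where $\rho<m+1$. For $\lambda^n\in\F^n$ and $S\subseteq[n]$, the map $\mu\mapsto(g_i+\lambda_if_i)_{i\in S}$ is a uniformly random $m|S|\times d$ matrix. Its rank is at most $\min\{d,m|S|\}-t$ with probability at most $4q^{-t^2}$. This follows from a union bound over the $t$-dimensional subspaces of the smaller side. Take $t=\lceil2\sqrt n\rceil$. With probability tending to one, all $(2q)^n$ of these maps have kernels of dimension at most $(d-m|S|)^++t$.

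Assume this, and fix $(y^n,z^n)$ and a set $S$ with $|S|\ge(1-\delta)n$. At most $q^{(d-mn)^++o(n)}$ messages satisfy the output conditions on $S$. For each of them, the equations $c_i=a_i\cdot f_i$, $i\in S$, have conditional $Q$-probability $q^{-|S|}$. There are $2^{o(n)}$ sets $S$. So the $Q$-probability that some message has at most $\delta n$ misses is at most $q^{(d-mn)^+-n+o(n)}$, which tends to zero. Its $P$-probability tends to one, a contradiction. This proves Theorem~\ref{thm:random}.

\appendix

\subsection{Proof of Proposition \ref{prop:inner}}
\label{app:inner}

We use two facts about a uniformly random bin index of $S^n$, where $(S^n,T^n)$ is i.i.d.\ \cite[Theorem~1 and Lemma~1]{osrb}. If its rate is below $H(S|T)$, the index is asymptotically uniform and independent of $T^n$, in expected total variation. If its rate is above $H(S|T)$, then $S^n$ can be recovered from the index and $T^n$ with vanishing error.

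Take a feasible law for $k=1$, draw $n$ independent copies, and fix $\delta>0$. Give $V^n$ bin indices $G_1,M_1$, and give $(V^n,U^n)$ bin indices $G_2,M_2$, at the rates
\begin{align*}
G_1&:\ (H(V|XZ)-\delta)^+, & M_1&:\ I(X;V|Z)+2\delta,\\
G_2&:\ (H(U|VXYZ)-\delta)^+, & M_2&:\ I(XY;U|VZ)+2\delta .
\end{align*}
The four indices and $Z^n$ determine first $V^n$ and then $U^n$, with vanishing error. The index $G_1$ is asymptotically independent of $(X^n,Z^n)$. The index $G_2$ is asymptotically independent of $(V^n,X^n,Y^n,Z^n)$. Since $G_1$ is a function of $V^n$, the law of $X^n$ given $(G_1,Y^n,Z^n)$ is exactly $W^n$.

We can therefore fix the binnings and a value of $G=(G_1,G_2)$ such that, given this value, three statements hold up to $o(1)$. Decoding succeeds, the pair $(X^n,Z^n)$ has law $P_{XZ}^n$, and the law of $(X^n,Y^n,Z^n)$ is ideal. Conditioning on $G$ preserves the Markov chain $(V^n,U^n)-X^n-Z^n$ and the channel $P^n_{Y|VUZ}$.

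The encoder samples $(V^n,U^n)$ given $X^n$ and the fixed value of $G$, and sends $(M_1,M_2)$. The decoder recovers $(V^n,U^n)$ and applies $P_{Y|VUZ}$ to each letter. This protocol has $\Xi\to0$. If $X$ and $Z$ are independent, the recovery does not need $Z^n$, so the lookahead is zero.

For general $k$, apply the same argument to blocks of $k$ letters, and send the fewer than $k$ leftover letters uncoded. For those letters the decoder uses the channel $P_{Y_1|X_1Z_1}$ of the feasible law, whose posterior is $W$.

\subsection{Proof of Lemma \ref{lem:box}}
\label{app:box}

We may assume that $2q^{m+3}\sqrt\theta<1$. Call a value of $X$, or of $(\lambda,w)$, \emph{heavy} if its probability exceeds $\sqrt\theta$. By independence, every pair of heavy values satisfies \eqref{eq:pencil}. The probability that $X$ or $(\lambda,w)$ is not heavy is at most $2q^{m+2}\sqrt\theta<1/q$.

Each slope has probability at most $1-1/q$, because $\lambda\ne Z$ and $Z$ is uniform. So there is a heavy source letter, and there are heavy outputs $(\lambda',w')$ and $(\lambda'',w'')$ with $\lambda'\ne\lambda''$. Define $f$ and $g$ by $g+\lambda'f=w'$ and $g+\lambda''f=w''$. Every heavy $(a,b,c)$ satisfies $a\cdot(g+\lambda f)=b+\lambda c$ for two values of $\lambda$. Hence $b=a\cdot g$ and $c=a\cdot f$.

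Let $A$ be the span of the vectors $a$ in the heavy source letters. Every heavy $(\lambda,w)$ satisfies $a\cdot(w-g-\lambda f)=0$ for each of these vectors. Thus $\calB(f,g,A)$ contains every triple in which both values are heavy.

\subsection{Proofs of Propositions \ref{prop:regular} and \ref{prop:slope}}
\label{app:curves}

If $a^N$ is not regular, there is a nonzero $\xi\in\F^N$ with
\begin{equation}\label{eq:dep}
\sum_{i=1}^N\xi_i\,\phi(p_i)\,a_i=0\qquad\text{for all }\phi\in\calL_{d_1}.
\end{equation}
Fix $\xi$. Suppose first that its support has at most $t_1$ elements. Choose $\phi$ to be one at a single point of the support and zero at the others. Then \eqref{eq:dep} forces some $a_i$ to vanish, which is impossible.

Otherwise, select $t_1$ indices in the support. The same interpolation on these indices expresses each selected $a_i$ in terms of the unselected ones. So \eqref{eq:dep} has probability at most $(q^m-1)^{-t_1}$. Since $\frac1m\ln(q^m-1)\ge\ln q-q^{-2}$, a union bound over $\xi$ gives
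\[
q^N(q^m-1)^{-t_1}\le\exp\Big(-N\Big(\frac{\ln q}q-\frac2{q^2}\Big)\Big)\le e^{-N/q}.
\]
This proves Proposition~\ref{prop:regular}.

For Proposition~\ref{prop:slope}, draw $\lambda$ uniformly from $\calL_{d_0}$. The events $\{\lambda(p_i)=z_i\}$ have probability $1/q$ and are $t_0$-wise independent. Put $\Sigma_t=\sum_{j=0}^t(-1)^j\binom Njq^{-j}$. Because $t_0$ is odd, the Bonferroni inequalities show that none of the events occurs with probability at least $\Sigma_{t_0}$. The same inequalities, applied to fully independent events, give $\Sigma_{t_0-1}\ge(1-1/q)^N$. Finally $\binom N{t_0}q^{-t_0}\le(eN/(qt_0))^{t_0}\le(e/6)^{6N/q}$. Therefore
\[
\Sigma_{t_0}\ \ge\ \Big(1-\frac1q\Big)^N-\Big(\frac e6\Big)^{6N/q}\ \ge\ e^{-2N/q}-e^{-4N/q}\ >\ 0,
\]
and the required function exists.

\end{document}
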